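# Angular Rate Bounds for Aerobatic Helicopters: The Limits of Rotor Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a helicopter can be made to rotate when its blade pitch inputs are bounded. The fuselage is modeled as a rigid body and the rotors as a linear first order system which damps all three principal axes. Bounded pitch inputs are shown to give bounded angular rates. The largest rate reachable from rest with inputs of size $U$ grows linearly, quadratically or exponentially in $U$, according as the inertia has one, two or three distinct eigenvalues. In the last case, and for inputs bounded in root mean square, the exponent is found exactly. In that case the damping also fails against external torques. With the controls centered, a suitable torque of order $t^{-1/2}\log t$ drives the rate from rest to infinity, and this order is sharp. The results hold for all positive rotor time constants.

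## I. Introduction

The rotor of a small helicopter both drives and damps the fuselage. When the fuselage turns, the rotor disc lags behind it and produces an opposing moment. In a single-axis maneuver, a fixed cyclic input therefore gives a steady rate proportional to that input. This suggests that the damping alone keeps the rates within a constant multiple of the input bound in every maneuver.

Existing designs do not test this expectation. Raj, Banavar, Abhishek and Kothari [1] absorb the damping into a new control input and design a geometric backstepping controller. In [2] they give a second controller which retains the damping, and a robust one which handles bounded external torques. All three cancel the gyroscopic moment, which requires inputs that grow without bound with the rates. If the damping acted instantaneously, the expected linear bound would follow from the kinetic energy. With a lag, singular perturbation theory [3] recovers it only on bounded sets of states and inputs, and only for a sufficiently small lag.

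In this article we determine the global behavior when all three axes are damped. A lagged damper responds mainly to the time average of the body angular velocity. A body with three distinct moments of inertia can make this average vanish by flipping repeatedly about its intermediate axis. At rate $\Omega$ the least possible mean dissipation then has order $\log^2\Omega$ instead of $\Omega^2$. We compute its leading constant and construct periodic motions that attain it.

Bounding the energy through the dissipation over a time window is an established method. Haraux [4] uses it for forced second order equations, with the root mean square norm adopted here. Bedrossian and Liss [5] use it for degenerately damped stochastic quadratic systems, including a triad with heteroclinic connections. Both obtain power laws. Weak dissipation caused by fast oscillation appears in the oscillator chains of Hairer and Mattingly [6]. Globally stable systems destabilized by decaying inputs were constructed in [7], [8]. Here that phenomenon occurs in an ordinary rate damper, and its critical decay rate is identified.

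Section II describes the model. Section III treats bounded pitch inputs, first for a symmetric and then for a triaxial fuselage. Section IV treats external torques and saturated controllers.

## II. Helicopter Model

The rotor-fuselage dynamics is

$$\text{Fuselage:}\qquad \dot R=R\hat\omega,\qquad J\dot\omega+\omega\times J\omega=K\beta+\Delta, \tag{1}$$

$$\text{Rotor:}\qquad \dot\beta=-\omega+A(\theta-\beta). \tag{2}$$

Here $R\in SO(3)$ is the attitude, $\omega$ the body angular velocity, $\theta$ the pitch input and $\Delta$ an external torque. The vector $\beta$ consists of the two flap angles and the normalized tail moment, so that $M=K\beta$ is the control moment. The inertia $J$, the stiffness $K$ and the matrix $A$ of inverse time constants are arbitrary **positive diagonal** matrices. We write $k_i=K_i/J_i$.

The main rotor equations are those of [1]. The tail equation is that of [2], which includes yaw damping. Without it, a constant tail input already gives an unbounded yaw rate.

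Inputs are measurable and locally bounded. With $D=KA$, the energy

$$E=\tfrac12\,\omega\cdot J\omega+\tfrac12\,\beta\cdot K\beta$$

satisfies

$$\dot E=\beta\cdot D(\theta-\beta)+\omega\cdot\Delta. \tag{3}$$

Hence solutions exist for all $t\ge0$. Put $|\theta|_D^2=\theta\cdot D\theta/D_2$ and

$$\|\theta\|_\infty=\sup_{t\ge0}|\theta(t)|_D,\qquad \|\theta\|_{\rm rms}=\sup_{t\ge0}\Big(\int_t^{t+1}|\theta|_D^2\Big)^{1/2}.$$

Let $\Gamma_\infty(U)$ be the supremum of $|\omega(t)|$ over all $t\ge0$ and all solutions with $\Delta=0$ and $\|\theta\|_\infty\le U$ that start from rest, $\omega(0)=\beta(0)=0$. Define $\Gamma_{\rm rms}(U)$ likewise. Then $\Gamma_\infty\le\Gamma_{\rm rms}$.

When $\Delta=0$, every smooth curve $\omega(t)$ which vanishes near $t=0$ is a motion from rest, with

$$\beta=K^{-1}(J\dot\omega+\omega\times J\omega),\qquad \theta=\beta+A^{-1}(\dot\beta+\omega). \tag{4}$$

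Input-to-state stability (ISS) will refer to the state $(\omega,\beta)$. We use the characterization of Sontag and Wang [9]. A system is ISS if and only if its origin is globally asymptotically stable for zero input and the upper limit of the norm of every solution is bounded by one class $\mathcal K$ function of the supremum norm of the input.

The letters $c,C$ denote positive constants depending only on $J,K,A$. The same holds for the constants implied by $O(\cdot)$ and $\asymp$.

## III. Angular Rate Bounds

We begin with an estimate obtained from the usual cross term in the Lyapunov function.

**Lemma 1** (Decay under a gyroscopic bound). *Suppose that a solution satisfies $|\omega\times J\omega|\le G|\omega|$ for $t\ge t_0$, where $G\ge1$. Then, for $t\ge t_0$,*

$$E(t)\le Ce^{-c(t-t_0)/G^2}E(t_0)+CG^2\|\theta\|_{\rm rms}^2+CG^4\sup_{s\ge t_0}|\Delta(s)|^2 .$$

*Proof.* By (1), (2) and Young's inequality,

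$$\begin{aligned}\frac{d}{dt}(\beta\cdot J\omega)&=-\omega\cdot J\omega+J\omega\cdot A(\theta-\beta)+\beta\cdot(K\beta+\Delta-\omega\times J\omega)\\&\le-c|\omega|^2+CG^2|\beta|^2+C|\theta|^2+C|\Delta|^2 .\end{aligned}$$

Let $V=E+\epsilon G^{-2}\beta\cdot J\omega$, with $\epsilon>0$ small and independent of $G$. Then $V\asymp E$, and (3) gives

$$\dot V\le-cG^{-2}V+C|\theta|^2+CG^2|\Delta|^2.$$

Integrate, summing the contribution of $\theta$ over unit intervals. ∎

For zero inputs $E$ is nonincreasing, so the lemma applies to every solution. The origin is therefore globally asymptotically stable for every $J$.

### A. Rate Bounds for a Symmetric Fuselage

**Theorem 1** (Linear and quadratic growth). *If $J$ has a repeated eigenvalue, then (1), (2) is ISS with respect to $(\theta,\Delta)$. For $U\ge1$, both $\Gamma_\infty(U)$ and $\Gamma_{\rm rms}(U)$ are $\asymp U$ if all three eigenvalues agree, and $\asymp U^2$ if exactly two agree.*

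*Proof.* Label the axes so that $J_1=J_2$. Then $\omega\times J\omega=(J_3-J_1)\omega_3\,\omega\times e_3$. If $J_3=J_1$, Lemma 1 with $G=1$ gives ISS and the upper bound.

Otherwise, note that $(\omega_3,\beta_3)$ obeys an exponentially stable linear system driven by $(\theta_3,\Delta_3)$. Lemma 1 therefore applies with $G=C(1+\|\theta\|_{\rm rms}+\sup|\Delta|)$ after a transient, and from $t_0=0$ for a motion from rest. This gives ISS and $\Gamma_{\rm rms}(U)\le CU^2$.

For the lower bounds, choose $\rho\asymp U$ with $|A^{-1}\rho e_3|_D=U/3$. By (4), a sufficiently slow ramp from $0$ to $\rho e_3$ has $\|\theta\|_\infty\le U$. This settles the spherical case.

If $J_3\ne J_1$, hold $\omega_3=\rho$ and put $\lambda=(J_3-J_1)\rho/J_1$. With $\theta_i=\beta_i$ for $i=1,2$, the transverse equations become $\omega_i=-\dot\beta_i$ and

$$\ddot\beta_1+\lambda\dot\beta_2+k_1\beta_1=0,\qquad \ddot\beta_2-\lambda\dot\beta_1+k_2\beta_2=0 .$$

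The frequencies $n$ solve $(k_1-n^2)(k_2-n^2)=\lambda^2n^2$. The two roots $n^2$ are positive and have sum $k_1+k_2+\lambda^2$, so the larger frequency is $\asymp U$. Scale its mode $(\omega^\circ,\beta^\circ)$ so that $\max|\beta^\circ|_D=U/3$. Then $\max|\omega^\circ|\asymp U^2$.

After the first ramp, take $\omega=\rho e_3+\chi(t)\omega^\circ(t)$, where $\chi$ rises smoothly from $0$ to $1$. By (4), $\theta$ equals $A^{-1}\rho e_3+\chi\beta^\circ$ plus bounded multiples of $\dot\chi$ and $\ddot\chi$. A slow enough ramp keeps $\|\theta\|_\infty\le U$. ∎

### B. Least Dissipation of a Triaxial Fuselage

From now on assume $J_1<J_2<J_3$. A right-handed principal frame with this ordering can be obtained by permuting the axes and, if needed, reversing one. Define

$$\alpha_1=\frac{J_3-J_2}{J_1},\qquad \alpha_2=\frac{J_3-J_1}{J_2},\qquad \alpha_3=\frac{J_2-J_1}{J_3},$$

$$\sigma=\sqrt{\alpha_1\alpha_3}=\sqrt{\frac{(J_3-J_2)(J_2-J_1)}{J_1J_3}} .$$

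Thus $\sigma$ is the instability exponent of a free unit spin about the intermediate axis. Let $S=\mathrm{diag}(\sqrt{\alpha_2\alpha_3},\,\sigma,\,\sqrt{\alpha_1\alpha_2})$, $x=S\omega$ and $y=S\beta$. Then

$$\begin{aligned}\dot x_1&=-x_2x_3+k_1y_1+d_1,\\ \dot x_2&=\phantom{-}x_1x_3+k_2y_2+d_2,\qquad\quad \dot y=-x+f,\\ \dot x_3&=-x_1x_2+k_3y_3+d_3,\end{aligned} \tag{5}$$

where $d=SJ^{-1}\Delta$ and $f=SA(\theta-\beta)$.

**Proposition 1** (Least dissipation). *There are constants $\Omega_0\ge e^2$ and $C_0\ge0$ with the following property. Let $I$ be a unit time interval at whose left end $E=\Omega^2$, with $\Omega\ge\Omega_0$, and put $\ell=\log\Omega$. If $\int_I|\theta|_D^2\le\ell^2/\sigma^2$ and $|\Delta|\le1$ on $I$, then*

$$\Big(\int_I|\beta|_D^2\Big)^{1/2}\ge\frac{\ell-2\log\ell-C_0}{\sqrt3\,\sigma}. \tag{6}$$

*Proof.* We may assume $\int_I|\beta|_D^2\le\ell^2/\sigma^2$. Then (3) gives $E\asymp\Omega^2$ throughout $I$, and $\int_I|f|^2\le C\ell^2$.

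Divide $I$ into equal windows of length $\asymp\ell^4/\Omega$. It suffices to prove (6) for the root mean square over each window $W$. We may again assume that the mean of $|\beta|_D^2$ over $W$ is at most $\ell^2/\sigma^2$. For large $\Omega$ we then have

$$\int_W|y|^2\le C\ell^6/\Omega,\qquad \int_W|f|\le1, \tag{7}$$

the second bound by the Cauchy–Schwarz inequality.

*Step 1: the rotor state is small.* On $W$ we have $|y(t)-y(t')|\le C\Omega|t-t'|+1$. Hence $|y|\ge\max_W|y|-C\ell^2$ on some subinterval of length $\ell^2/\Omega$. By (7),

$$|y|\le C\ell^2,\qquad\text{and so}\qquad |x|\asymp\Omega\quad\text{on }W. \tag{8}$$

For $j=1,3$, the derivative of $x_j^2+x_2^2+k_jy_j^2+k_2y_2^2$ is $O(|y||f|+|x||d|)$, whose integral over $W$ is $O(\ell^4)$. Together with (8), this shows that $x_1^2+x_2^2$, $x_3^2+x_2^2$ and

$$h=x_1^2-x_3^2$$

each vary by $O(\ell^4)$ on $W$.

*Step 2: the motion is close to the separatrix $h=0$.* Suppose that $|h|\ge\ell^4$ throughout $W$. Then one of $x_1,x_3$, say $x_j$, never vanishes and dominates the other in modulus. Integrating $\dot y_j=-x_j+f_j$ gives $\int_W|x_j|\le C\ell^2$. Therefore

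$$\int_W(x_1^2+x_3^2)\le C\Omega\ell^2 . \tag{9}$$

Both $|x_1+x_3|$ and $|x_1-x_3|$ lie between $c\ell^4/\Omega$ and $C\Omega$, and

$$\frac{d}{dt}(x_1\pm x_3)=\mp x_2(x_1\pm x_3)+O(\ell^2).$$

Thus $\zeta=\log|(x_1-x_3)/(x_1+x_3)|$ satisfies $\zeta=O(\ell)$ and $\dot\zeta=2x_2+O(\Omega/\ell^2)$. It follows that

$$\frac{d}{dt}(x_2\zeta)=2x_2^2+O(\Omega^2/\ell^2)+\zeta\,\big(x_1x_3+O(\ell^2)\big).$$

Integrating and using (9), we get $\int_W|x|^2\le C\Omega\ell^3$. By (8) this integral is $\asymp\Omega\ell^4$, a contradiction for large $\Omega$. So $|h|<\ell^4$ somewhere on $W$, and Step 1 gives $h=O(\ell^4)$ on all of $W$.

*Step 3: successive flips are far apart.* Let $r^2$ be the value of $x_1^2+x_2^2$ at the left end of $W$. By (8) and Step 2, $r\asymp\Omega$. Both $x_1^2$ and $x_3^2$, and hence also $|x_1x_3|$, equal $r^2-x_2^2+O(\ell^4)$.

Use the time $s=rt$, in which $W$ has length $\asymp\ell^4$, and put $w=x_2/r$. For some $\eta=C\ell^4/\Omega^2$,

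$$\Big|w'-\frac{x_1x_3}{r^2}\Big|\le\frac\eta2,\qquad \Big|\frac{|x_1x_3|}{r^2}-(1-w^2)\Big|\le\frac\eta2 . \tag{10}$$

On each component of $\mathcal O=\{1-w^2>2\eta\}$, the continuous function $x_1x_3$ does not vanish and $w'$ has its sign. On such a component $w$ is therefore strictly monotone, with $|w'|\ge(1-w^2)/2$. Outside $\mathcal O$ we have $|1-w^2|\le2\eta$.

In particular $w$ has finitely many zeros. Cut $W$ into pieces at these zeros. If both ends of a piece $\Pi$ are zeros, then $w$ must leave $\mathcal O$ between them. By (10),

$$|\Pi|\ge L:=2\int_0^{\sqrt{1-2\eta}}\frac{dw}{1+\eta-w^2}=\log\frac1\eta+O(1)=2\ell-4\log\ell+O(1).$$

So at most two pieces are shorter than $L$, and they occupy a fraction $O(\ell^{-3})$ of $W$.

*Step 4: the rotor state is a triangular wave.* On a piece $\Pi$ the sign of $w$ is constant. Every component of $\mathcal O\cap\Pi$ contains an end of $\Pi$, since otherwise the strictly monotone $w$ would take equal values at the two ends of that component. There are thus at most two components, and on each $\int(1-w^2)\,ds\le2\int|w'|\,ds\le2$. Hence

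$$\int_\Pi\big|1-|w|\big|\,ds\le4+2\eta|\Pi|=O(1).$$

Since $y_2'=-w+f_2/r$, this and (7) show that $y_2$ differs on $\Pi$ by $O(1)$ from an affine function of slope $\pm1$. Any such affine function has root mean square at least $|\Pi|/\sqrt{12}$ on $\Pi$.

Summing over the pieces of length at least $L$, we find that the root mean square of $y_2$ over $W$ is at least $L/\sqrt{12}-C$. Finally $|\beta|_D\ge|\beta_2|=|y_2|/\sigma$, which gives (6). ∎

### C. Periodic Tumbling Motions

We next show that the leading term of (6) is attained. The input $\theta=\beta$ exactly replaces the dissipated energy. For this input we construct periodic motions which follow the four separatrices of the free rigid body in turn. Obtaining long periodic orbits by reflection is a classical idea for reversible systems; see Devaney [10]. Here the rotor coupling has to steer the motion onto the correct separatrix at each saddle, which determines the speed in terms of the period.

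Let $\Lambda$ be the triangular wave of period 4 with $\Lambda(\psi)=1-|\psi|$ for $|\psi|\le2$.

**Proposition 2** (Tumbling family). *For all large $T$ there are smooth functions $\omega_*(\psi,T)$ and $\beta_*(\psi,T)$, of period 8 in $\psi$, and a smooth $\nu(T)\asymp e^T/T$, such that*

$$\nu J\partial_\psi\omega_*+\omega_*\times J\omega_*=K\beta_*,\qquad \nu\,\partial_\psi\beta_*=-\omega_* . \tag{11}$$

*The function $\beta_*$ has zero mean in $\psi$, and*

$$|\omega_*|\asymp e^T,\qquad \beta_*=\frac T\sigma\Lambda(\psi)e_2+O(1). \tag{12}$$

*Moreover, for $j=0,1,2$,*

$$\partial_T^j\omega_*=O(e^T),\quad \partial_T^j\partial_\psi\omega_*=O(Te^T),\quad \partial_T^j\beta_*=O(T),\quad \partial_T^j\nu=O(\nu). \tag{13}$$

*Proof.* In (5) put $d=f=0$, $x=rX(s)$, $y=Y(s)$, $s=rt$ and $\mu=r^{-2}$. Write

$$X=(p+q,\ \phi',\ p-q),\qquad P=\tfrac12(k_1Y_1+k_3Y_3),\qquad Q=\tfrac12(k_1Y_1-k_3Y_3).$$

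The equations become

$$p'=-\phi'p+\mu P,\quad q'=\phi'q+\mu Q,\quad \phi''=p^2-q^2+\mu k_2Y_2,\quad Y'=-X. \tag{14}$$

We solve them on $[-T,T]$, with $\mu$ unknown, subject to

$$X_1=Y_2=Y_3=0\ \text{ at } s=-T,\qquad X_3=Y_1=Y_2=0\ \text{ at } s=T. \tag{15}$$

To control derivatives in $T$, fix a large real $T_1$ and let $T$ range over the complex disc $|T-T_1|<1$. Functions of $s=T\psi$ are regarded as functions of $\psi\in[-1,1]$. On this segment $|\mathrm{Im}\,s|<1$, so $\mathrm{Re}\cosh s>0$ and $|\cosh s|\asymp e^{|s|}$. In estimates, $T$ stands for $|T|$.

*Step 1: a fixed point map.* Let $Z=(\xi,v,q)$ be continuous with values in $\mathbb C^3$ and supremum norm $\|Z\|<T_1^{-3}$. Define

$$\phi=\log\cosh s+\xi,\qquad g=e^{-\phi},\qquad p=g+v,$$

$$Y_1=\int_s^T(p+q),\qquad Y_2=\phi(T)-\phi(s),\qquad Y_3=-\int_{-T}^s(p-q).$$

Then $Y_2=O(T)$. With the bounded odd function $\gamma(s)=\int_0^s\mathrm{sech}$, we also have

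$$Y_1=\frac\pi2-\gamma+O(T^{-2}),\qquad Y_3=-\frac\pi2-\gamma+O(T^{-2}).$$

It follows that $P,Q=O(1)$, that

$$\int_{-T}^TgQ=\frac{\pi^2}4(k_1+k_3)+O(T^{-2}),$$

and that $m(s):=g(s)^2\int_0^sP/g=O(e^{-|s|})$. Set

$$\mu=\frac{g(T)^2+g(-T)^2}{\int_{-T}^TgQ-m(T)-m(-T)}=\frac{32\,e^{-2T}}{\pi^2(k_1+k_3)}\big(1+O(T^{-2})\big), \tag{16}$$

$$\tilde v=\frac{\mu m}{g},\qquad \tilde q=\frac1g\Big(-g(-T)^2-\mu m(-T)+\mu\int_{-T}^sgQ\Big).$$

Then $\tilde v=O(e^{-2T})$ and $\tilde q=O(e^{-T})$. By construction,

$$\tilde v'=-\phi'\tilde v+\mu P,\qquad \tilde q'=\phi'\tilde q+\mu Q,\qquad \tilde q(\pm T)=\pm(g+\tilde v)(\pm T), \tag{17}$$

the differential equations being valid whenever $\xi$ is differentiable.

Finally, let $\tilde\xi$ solve

$$\tilde\xi''+2\,\mathrm{sech}^2s\;\tilde\xi=F,\qquad \tilde\xi(0)=0,\qquad \tilde\xi(T)=\tilde\xi(-T), \tag{18}$$

where

$$F=\mathrm{sech}^2s\,(e^{-2\xi}-1+2\xi)+2g\tilde v+\tilde v^2-\tilde q^2+\mu k_2Y_2 .$$

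The homogeneous equation has solutions $\tanh s$ and $s\tanh s-1$, with Wronskian 1. Variation of constants from $s=0$, followed by addition of a multiple of $\tanh s$, solves (18) uniquely and gives $\|\tilde\xi\|\le CT^2\|F\|$. Therefore $\Phi(Z)=(\tilde\xi,\tilde v,\tilde q)$ satisfies

$$\|\Phi(Z)\|\le C\big(T^2\|Z\|^2+e^{-T}\big)\le CT_1^{-4}. \tag{19}$$

*Step 2: the fixed point.* The map $\Phi$ is holomorphic in $(Z,T)$. By (19) and Cauchy's estimate, it maps the closed ball of radius $T_1^{-3}/2$ into itself with Lipschitz constant $O(1/T_1)$. Its fixed point is a uniform limit of the iterates of $0$. It is thus holomorphic in $T$ and real for real $T$.

By (19), the fixed point has norm $O(e^{-T})$. The formula for $\Phi$ does not involve $T_1$, so uniqueness shows that the fixed points agree on overlapping discs.

At the fixed point, (17), (18) and $g'=-\phi'g$ give (14) and (15). Equation (18) also gives $\xi''=O(e^{-T})$, and hence $\xi'=O(e^{-T})$. Consequently

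$$X=(\mathrm{sech}\,s,\ \tanh s,\ \mathrm{sech}\,s)+O(e^{-T}),\qquad Y_1,Y_3=O(1),\qquad Y_2=O(T).$$

For real $T$ we have in addition $\mu>0$, $|X|\asymp1$ and $Y_2=T-|s|+O(1)$.

*Step 3: reflection.* System (5) with $d=f=0$ is invariant under time reversal combined with a change of sign of $(x_3,y_1,y_2)$. The same is true for $(x_1,y_2,y_3)$. By (15), the ends of our arc are fixed by these two commuting involutions.

Repeated reflection therefore extends the arc to a solution of period 8 in $\psi$, still holomorphic in $T$. Each component of $Y$ is odd about $\psi=1$ or $\psi=-1$, so it has zero mean. For real $T$, $Y_2=T\Lambda(\psi)+O(1)$.

Take $r=\mu^{-1/2}$, which by (16) is holomorphic with $|r|\asymp e^T$. Put

$$\omega_*=rS^{-1}X,\qquad \beta_*=S^{-1}Y,\qquad \nu=r/T.$$

This gives (11) and (12). On the complex discs $X=O(1)$ and $Y=O(T)$, and the differential equation gives $\partial_\psi X=O(T)$. Cauchy's estimates yield (13). ∎

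### D. Rate Bounds for a Triaxial Fuselage

**Theorem 2** (Exponential growth). *Let $J_1<J_2<J_3$ and $\Delta=0$. Then (1), (2) is ISS with respect to $\theta$. For $U\ge1$,*

$$c\,e^{\sqrt3\sigma U}\le\Gamma_{\rm rms}(U)\le CU^2e^{\sqrt3\sigma U},\qquad c\,e^{\sigma U}\le\Gamma_\infty(U)\le\Gamma_{\rm rms}(U).$$

*In particular,*

$$\lim_{U\to\infty}\frac{\log\Gamma_{\rm rms}(U)}U=\sqrt{\frac{3(J_3-J_2)(J_2-J_1)}{J_1J_3}} .$$

*Proof. Upper bound.* Let $\|\theta\|_{\rm rms}\le U$, where $U\ge0$. Let $\Omega_U$ be the least $\Omega\ge\Omega_0$ for which the right side of (6) is at least $U+1$. That side increases with $\Omega$, and

$$\Omega_U\le C(1+U)^2e^{\sqrt3\sigma U}.$$

If $E(t)\ge\Omega_U^2$, then Proposition 1 applies on $[t,t+1]$. The root mean square $b$ of $|\beta|_D$ there is at least $U+1$, so (3) gives

$$E(t+1)-E(t)\le D_2(bU-b^2)\le-D_2 .$$

In all cases $\dot E\le D_2|\theta|_D^2/4$, so $E$ gains at most $D_2U^2/4$ on an interval of length at most one. By induction,

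$$E(t)\le\max\{E(0)-D_2\lfloor t\rfloor,\ \Omega_U^2\}+D_2U^2/2 .$$

This proves the upper bound on $\Gamma_{\rm rms}$. It also shows that Lemma 1 eventually applies to every solution, with $G=C(1+U)^2e^{\sqrt3\sigma U}$. Hence $\limsup E\le CG^2U^2$, which proves ISS.

*Lower bounds.* We drift along the tumbling family. Fix a large $t_1$, and for $t\ge t_1$ put

$$\omega(t)=\omega_*(\psi(t),T(t)),\qquad \dot\psi=\nu(T(t)), \tag{20}$$

with $T=\frac12\log t$. Extend $\omega$ smoothly to $[0,t_1]$ so that it vanishes near $0$, and define $\beta,\theta$ by (4). For $t\ge t_1$, (11) gives

$$\beta=\beta_*+\dot TK^{-1}J\partial_T\omega_*,$$

$$\dot\beta+\omega=\dot T\partial_T\beta_*+K^{-1}J\big(\ddot T\partial_T\omega_*+\dot T^2\partial_T^2\omega_*+\dot T\nu\,\partial_T\partial_\psi\omega_*\big).$$

Here $\dot T=\frac12e^{-2T}$ and $\ddot T=O(e^{-4T})$. By (13), both $\beta-\beta_*$ and $\dot\beta+\omega$ are $O(1)$. So (12) gives

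$$\theta=\frac T\sigma\Lambda(\psi)e_2+O(1),\qquad |\omega|\asymp e^T .$$

In particular $|\theta(t)|_D\le T(t)/\sigma+C$.

On $[t,t+1]$ the phase speed is $\asymp\sqrt t/\log t$ and has relative variation $O(1/t)$. Since $\Lambda^2$ has mean $1/3$,

$$\int_t^{t+1}\Lambda(\psi)^2=\frac13+O(t^{-1/2}\log t).$$

The root mean square of $|\theta|_D$ on this interval is therefore at most $T(t)/(\sqrt3\sigma)+C$.

For large $U$, switch the input off when $T=\sigma(U-C)$, respectively when $T=\sqrt3\sigma(U-C)$. The resulting inputs are admissible for $\Gamma_\infty(U)$, respectively $\Gamma_{\rm rms}(U)$, and give the two lower bounds. The remaining $U\ge1$ are covered by decreasing $c$, since $\Gamma_\infty(1)>0$. ∎

For the helicopter of [1] the roll, pitch and yaw inertias are $0.095$, $0.397$ and $0.303$ kg m². The intermediate axis is yaw, $\sigma\approx0.72$, and the exponent is $\sqrt3\sigma\approx1.25$.

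## IV. Response to External Torques

By (3), a pitch input supplies power proportional to $|\beta|$, whereas an external torque supplies power proportional to $|\omega|$. On the tumbling family the second is exponentially larger than the first.

**Theorem 3** (Critical decay of the torque). *Let $J_1<J_2<J_3$ and $\theta=0$.*

*(a) There is $\epsilon_0>0$, depending only on $J,K,A$, such that if $|\Delta(t)|\le\epsilon_0t^{-1/2}\log t$ for all large $t$, then $(\omega,\beta)\to0$ from every initial state.*

*(b) There is a smooth torque with $|\Delta(t)|\le Ct^{-1/2}\log t$ for $t\ge2$ under which the motion from rest satisfies $|\omega(t)|\asymp\sqrt t\,\log t$ for large $t$.*

*In particular, the system is not ISS with respect to $\Delta$.*

*Proof.* (a) Put $\Omega(t)=\sqrt{E(t)}$. By (3), $\Omega(t')\le\Omega(t)+C\int_t^{t'}|\Delta|$ for $t'\ge t$. If $\epsilon_0$ is small, then for all large $t$ we have $\Omega(t)\le\sqrt t\log t$ and $|\Delta(t)|\le1$, and $\Omega$ gains at most 1 on $[t,t+1]$.

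Suppose that at such a time $\Omega=\Omega(t)$ exceeds a large constant. Since $\Omega/\log^2\Omega$ is increasing,

$$\frac{\Omega}{\log^2\Omega}\le\frac{4\sqrt t}{\log t}.$$

The work done by $\Delta$ on $[t,t+1]$ is therefore at most $C\epsilon_0\log^2\Omega$. By Proposition 1, the dissipated energy is at least $c\log^2\Omega$. For small $\epsilon_0$ we obtain $E(t+1)\le E(t)-1$.

Thus $E$ is bounded, and Lemma 1 applies with a fixed $G$. Taking $t_0$ arbitrarily large gives $E\to0$.

(b) Use (20) with $e^T=\sqrt t\log t$, so that $\dot T=O(1/t)$, and extend $\omega$ to $[0,t_1]$ as before. This time define $\beta$ by $\dot\beta=-\omega-A\beta$, $\beta(0)=0$, and define $\Delta$ by (1). For $t\ge t_1$,

$$\Delta=K(\beta_*-\beta)+\dot TJ\partial_T\omega_* .$$

The last term is $O(t^{-1/2}\log t)$ by (13).

Since $\beta_*$ has zero mean, the function $B(\psi,T)=\nu^{-1}\int_0^\psi\beta_*\,d\psi$ is periodic in $\psi$. By (13), both $B$ and $\partial_TB$ are $O(T^2e^{-T})=O(t^{-1/2}\log t)$. By (11), the difference $\delta=\beta_*-\beta-AB$ satisfies

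$$\dot\delta=-A\delta-A^2B+\dot T(\partial_T\beta_*-A\partial_TB)=-A\delta+O(t^{-1/2}\log t).$$

Hence $\delta$, $\beta_*-\beta$ and $\Delta$ are all $O(t^{-1/2}\log t)$. The growth of $\omega$ follows from (12). ∎

No saturated controller restores boundedness under all bounded torques.

**Corollary 1** (Saturated feedback). *Let $\theta=\Theta(t,R,\omega,\beta)$ be any bounded, locally Lipschitz feedback. If $\Delta=0$, all solutions of (1), (2) have bounded rates. All bounded torques $\Delta$ give bounded rates if and only if $J$ has a repeated eigenvalue.*

*Proof.* The positive statements follow from Theorems 1 and 2. For triaxial $J$, take $(R,\omega,\beta,\Delta)$ from Theorem 3(b) and solve

$$\dot z=A\big(\Theta(t,R,\omega,\beta+z)-z\big),\qquad z(0)=0.$$

The function $z$ is bounded. Then $(R,\omega,\beta+z)$ is a closed-loop solution under the bounded torque $\Delta-Kz$, and $\omega$ is unbounded. ∎

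The corollary also covers an unsaturated law for an ordinary rigid body. Let $e_R=\frac12(R_d^TR-R^TR_d)^\vee$ for a fixed $R_d$, and apply $M_c=-k_Re_R-k_\omega\omega$, with $k_R,k_\omega>0$, through an actuator $\dot M=A(M_c-M)$. This is (1), (2) with $K=k_\omega A$ and the bounded input $\theta=-k_RK^{-1}e_R$.

For an ideal actuator, $M=M_c$, the kinetic energy shows that every bounded torque gives bounded rates. For a triaxial body, every first order lag, however short, destroys this property.

## V. Conclusion

In the rotor-fuselage model with all three axes damped, bounded pitch inputs give bounded rates. The bound is linear, quadratic or exponential according to the symmetry of the inertia. For a triaxial fuselage the least mean dissipation is logarithmic in the rate, and this determines both the exponent of the root mean square gain and the critical decay of a destabilizing torque.

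These are global properties of the model with linear rotor dynamics. The extremal motions need flap angles beyond the range of a real rotor, so they should not be read as flight predictions. They limit the global guarantees that can be proved for this model, and for any rigid body whose linear rate damping acts through such a lag. For inputs bounded in peak value, the exponential growth rate has been placed between $\sigma$ and $\sqrt3\sigma$, and its exact value remains open.
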